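# The Price of Dense Local Projections: An Exact Efficiency Bound for the Leading Granger Coefficient in Large Sparse Gaussian VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correctly specified Gaussian vector autoregression (VAR) of fixed dimension, iterating the VAR is efficient and local projections (LPs) generally are not. This paper determines what replaces that ranking with $d$ series, $n$ observations and about $k$ regressors per equation. We study the leading Granger coefficient at a fixed horizon. The model class consists of stable Gaussian VARs that can be estimated by thresholding and in which the causal variable has a sparse conditional equation. Consider any system well inside this class with $d$ polynomially large, heterogeneous own dynamics, and boundedly many contemporaneous neighbours of the causal variable. There, the smallest variance compatible with valid Wald inference on the class is the delta-method variance plus a squared distance from the LP coefficients to an $\ell_1$ ball of radius just below the order $\sqrt n/(k\log d)$. An estimator that imposes the VAR restrictions only on the sparse part of the LP attains this bound. When the LP has a dense part, the other Granger coefficients admit no valid root-$n$ confidence intervals.

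## 1. Introduction

This paper asks how precisely multi-horizon Granger causality can be measured in a sparse high-dimensional VAR. Dettaa and Wang (2024) point out that local projections do not inherit the sparsity of the VAR, and they construct a de-biased two-stage estimator that is asymptotically normal nonetheless. For the leading coefficient, their estimator has the variance of a lag-augmented LP. Yet their model is a correctly specified VAR. In fixed dimension such a model permits the delta-method variance, which can be smaller by orders of magnitude. How much of this gap can be closed?

We give an exact answer, system by system. The horizon and lag order are fixed, and the VAR is stable, Gaussian and approximately $k$-sparse by rows. It can be estimated in spectral norm by thresholding, and the conditional equation of the causal variable is sparse (Assumption 4.1). The bound is

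$$
V^*=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\Big\{V_n^{\rm VAR}+\min_{|B|_1\le \epsilon\sqrt n/(k\log d)}\|\boldsymbol\Psi^\perp-B\|_*^2\Big\}.\tag{1.1}
$$

Here $V_n^{\rm VAR}$ is the delta-method variance, $\boldsymbol\Psi^\perp$ collects adjusted LP coefficients at the shorter horizons, and $\|\cdot\|_*$ is an explicit Euclidean seminorm. The efficiency loss therefore equals a measure of how far the local projections are from being sparse.

First, we construct an estimator that attains (1.1). It uses the VAR restrictions for the sparse part of the LP coefficients and discards them for the dense part. Its Wald inference is valid on the whole class and needs no long-run variance estimator.

Second, we prove that no valid Wald procedure does better. The lower bound holds at every system satisfying Assumption 4.2. That assumption requires some slack in the sparsity constraint, boundedly many contemporaneous neighbours of the cause, heterogeneous own responses, and $d\ge (n/\min\{k,\sqrt n\})^{2+\epsilon_0}$. No particular network shape is needed. The proof shows that many weak links, routed through randomly chosen series, imitate omitted lags. A procedure that is valid for all correctly specified sparse VARs must therefore also guard against a specific amount of misspecification.

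Third, under the same assumptions, we show that a dense part in the LP coefficients rules out root-$n$ confidence intervals for every Granger coefficient except the leading one.

*Relevant literature.* Inference on high-dimensional LPs is developed by Krampe, Paparoditis and Trenkler (2023), Adamek, Smeekes and Wilms (2024), Cha (2024), Dettaa and Wang (2024), and Gao, Liu and Peng (2026). These papers derive limit distributions of particular estimators. In fixed dimension, Xu (2026) shows that LPs can be efficient when the lag order diverges. Montiel Olea, Plagborg-Møller, Qian and Wolf (2024) show that, under local misspecification, VAR intervals are robust only if they are as wide as LP intervals. In our setting the lag order is fixed and correct. Using the VAR restrictions to sharpen an LP is also the idea behind Lusompa (2023) and Guo, Wang and Xu (2026).

For independent data, the bias scale $k\log d/n$ appears in Cai and Guo (2017). Bradic, Fan and Zhu (2022) treat dense coefficients with a sparse precision row, and Janková and van de Geer (2018) give conditions under which classical efficiency bounds are attained. Robins and Ritov (1997) showed that dimensionality can make such bounds unattainable. The duality between bounded misspecification and penalized moment weights is familiar from Armstrong and Kolesár (2021), where the misspecification bound is chosen by the researcher. Here it is derived. Our proofs borrow Granger's (1980) insight that aggregating heterogeneous series produces rich dynamics, the second-moment method (Ingster and Suslina, 2003), and the fresh-sample iteration of Gross (2011).

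*Outline.* Section 2 sets out the framework and an example. Section 3 presents the estimator, Section 4 the assumptions and results, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* $C$ is a generic constant and $v_j$ a conformable unit vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and maximum norms, and $|B|_1=\sum_{ij}|B_{ij}|$. The matrix $|B|\wedge\delta$ has entries $\min\{|B_{ij}|,\delta\}$, and $\mathsf S_\delta$ is entrywise soft thresholding at level $\delta$. We write $\Phi$ for the standard normal distribution function and TV for total variation distance.

## 2. Econometric motivation

### 2.1 Local projections and Granger coefficients

We observe $w_1,\dots,w_n\in\mathbb R^d$ generated by

$$
w_t=AW_{t-1}+u_t,\qquad W_t=(w_t',\dots,w_{t-p+1}')',\qquad u_t\overset{\rm iid}\sim\mathcal N(0,\Sigma),
$$

with $w_t=0$ for $t\le0$. Population moments refer to the stationary solution. Let $\mathbf A$ be the companion matrix, $J=(I_d,0)$, $\Psi_j=J\mathbf A^jJ'$, and $\Gamma=\mathbb E W_tW_t'$.

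Let $y_t=v_y'w_t$ and $x_t=v_x'w_t$ be distinct coordinates, and put $\psi_j=\Psi_j'v_y$. The LP at horizon $h$ is

$$
y_{t+h}=\beta_h'W_t+e_{t,h},\qquad \beta_h'=v_y'J\mathbf A^h,\qquad e_{t,h}=\sum_{j=1}^h\psi_{h-j}'u_{t+j}.
$$

Let $\mathsf e_\ell$ select $x_{t-\ell+1}$ from $W_t$. The Granger coefficients of Dufour and Renault (1998) are $\beta_h^{(\ell)}=\beta_h'\mathsf e_\ell$ for $\ell=1,\dots,p$. Our main target is the leading one, $\theta_h=\beta_h^{(1)}=\psi_h'v_x$. When $p=1$ it is the only one. Both $p$ and $h$ are fixed.

### 2.2 Two classical variances

Put $\alpha=\Sigma^{-1}v_x$, $\omega=v_x'\alpha$, and $Z_t=(w_t',W_{t-1}')'$. The instrument for $x_t$ is

$$
\nu_t=\alpha'u_t=c'Z_t,\qquad c=(\alpha',-\alpha'A)'.
$$

It satisfies $\mathbb E Z_t\nu_t=v_x$, so it is proportional to the residual from regressing $x_t$ on the rest of $Z_t$.

Stack $g_t=(\nu_{t-1},\dots,\nu_{t-h})'$ and let $g_t=\Pi'W_{t-1}+r_t$ be its projection on $W_{t-1}$. With $\Xi=(\mathsf e_1,\mathbf A\mathsf e_1,\dots,\mathbf A^{h-1}\mathsf e_1)$,

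$$
\Pi=\Gamma^{-1}\Xi,\qquad Q:=\mathbb E r_tr_t'=\omega I_h-\Xi'\Gamma^{-1}\Xi .
$$

For $d\times h$ matrices define $\langle M_1,M_2\rangle_*=\operatorname{tr}(M_1'\Sigma M_2Q)$, with seminorm $\|\cdot\|_*$. Let $\boldsymbol\Psi=(\psi_{h-1},\dots,\psi_0)$. The delta-method and LP variances of $\theta_h$ are

$$
V_n^{\rm VAR}=\operatorname{tr}(\boldsymbol\Psi'\Sigma\boldsymbol\Psi\,\Xi'\Gamma^{-1}\Xi),\qquad
V_n^{\rm LP}=\omega\operatorname{tr}(\boldsymbol\Psi'\Sigma\boldsymbol\Psi)=V_n^{\rm VAR}+\|\boldsymbol\Psi\|_*^2 .
$$

Finally, set $b=(\theta_{h-1},\dots,\theta_0)'/\omega$ and $\boldsymbol\Psi^\perp=\boldsymbol\Psi-\alpha b'$, so that $v_x'\boldsymbol\Psi^\perp=0$. Define

$$
V_n(\varrho)=V_n^{\rm VAR}+\min_{|B|_1\le\varrho}\|\boldsymbol\Psi^\perp-B\|_*^2,\qquad \tau_n=\frac{k\log d}{\sqrt n}.\tag{2.1}
$$

As $\varrho$ grows, $V_n(\varrho)$ falls from $V_n^{\rm LP}-\omega b'Qb$ to $V_n^{\rm VAR}$. The bound (1.1) is $V^*=\lim_{\epsilon\downarrow0}\limsup_nV_n(\epsilon/\tau_n)$.

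### 2.3 An example with dense local projections

Let $p=1$, $\Sigma=I$, $d=n^{h+3}$ and $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/2$. Make $y$ the root of a tree of depth $h-1$. Each internal node loads on the lags of its $k'=\lfloor k/3\rfloor$ children with weights $\rho/\sqrt{k'}$, where $0<\rho<1$. The leaves are white noise, and so is $x$, which lies outside the tree. The remaining series are AR(1) processes with coefficients equally spaced on $[0,1/2]$. The assumptions of Section 4 hold with $k_0=1$ and $\delta_n=n^{-1/4}$.

Here $b=0$ and $Q=\operatorname{diag}(0,1,\dots,1)$. The vector $\psi_j$ has norm $\rho^j$ and is constant on $k'^{\,j}$ coordinates. Hence $\tau_n\|\psi_j\|_1$ diverges if $\gamma(j+2)\ge1$ and vanishes otherwise, and

$$
V^*=\rho^{2(h-1)}+\sum_{j=0}^{h-2}\rho^{2j}\,\mathbf 1\{\gamma(j+2)\ge1\}.
$$

For $\rho=0.9$ and $h=20$ this gives the following values.

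| Delta method | $V^*$, $\gamma=1/10$ | $V^*$, $\gamma=1/4$ | $V^*$, $\gamma=1/3$ | LP |
|---|---|---|---|---|
| 0.018 | 0.90 | 3.38 | 4.19 | 5.19 |

In these three cases the delta-method variance is unattainable and the LP is inefficient.

## 3. Partially restricted two-stage estimation

### 3.1 The VAR restrictions as control variates

Re-indexing by the date of the latest innovation turns the two-stage score $\nu_te_{t,h}$ into $u_t'\boldsymbol\Psi g_t$. The VAR implies $\mathbb E u_tr_t'=0$, so we may subtract $u_t'(\alpha b'+B)r_t$ for any $B$. What remains is the martingale difference

$$
S_t(B)=u_t'\{\boldsymbol\Psi\Pi'W_{t-1}+(\boldsymbol\Psi^\perp-B)r_t\},\qquad
\mathbb E S_t(B)^2=V_n^{\rm VAR}+\|\boldsymbol\Psi^\perp-B\|_*^2 .\tag{3.1}
$$

The term $\alpha b'$ uses only the equation for $\nu_t$. The term $B$ uses fitted residuals from the other equations, which creates a bias of order $|B|_1k\log d/n$. This explains the constraint in (2.1).

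### 3.2 The de-biased estimator

The tuning uses the quantities $C_0,k,k_0,\delta_n$ that define the class in Section 4. Choose $\varrho_n>0$ with $\varrho_n\tau_n\to0$. Choose $m=o(n)$ such that

$$
m\ge \frac{n}{\log n},\qquad \frac{k\log d}{m}=o(\delta_n^2),\qquad \frac{(k_0+k\varrho_n)\log d}{m}=o(n^{-1/2}).\tag{3.2}
$$

This is possible under Condition 4.1. Put $\lambda=C_1\sqrt{\log d/m}$ and $\bar\rho=1-C_2^{-2}$. The constants $C_2$, and then $C_1$, are taken sufficiently large, depending only on $(C_0,p,h)$.

Divide the sample into a block $I_0$ of length $m$, blocks $I_l$ of length $\lceil m/l^2\rceil$ for $1\le l\le\bar l=\lceil\log^2n\rceil$, and a final block $I_*$ ending at $n-h$. Leave a gap of $\lceil\sqrt n\rceil$ dates before each block. Then $|I_*|/n\to1$. Write $\mathbb E_l$ and $\mathbb E_*$ for block averages.

**Step 1 (first stage).** Following Candès and Tao (2007), let row $i$ of $\hat A$ minimize $\|a\|_1$ subject to $\|\mathbb E_0W_{t-1}(w_{it}-W_{t-1}'a)\|_\infty\le\lambda$. Let $\hat c$ minimize $\|a\|_1$ subject to $\|\mathbb E_0Z_tZ_t'a-v_x\|_\infty\le\lambda$. Put $\hat u_t=w_t-\hat AW_{t-1}$, $\hat\nu_t=\hat c'Z_t$ and $\hat g_t=(\hat\nu_{t-1},\dots,\hat\nu_{t-h})'$.

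Let $\tilde A=\mathsf S_{\delta_n}(\hat A)$ and $\tilde\Sigma=\mathsf S_{\delta_n}(\mathbb E_0\hat u_t\hat u_t')$. A tilde on any quantity from Section 2 denotes its value at $(\tilde A,\tilde\Sigma)$. If something is undefined, the procedure returns zero.

**Step 2 (sparse part).** Let $o_1,\dots,o_h$ be orthonormal eigenvectors of $\tilde Q$. Let $\hat Bo_j$ be the projection of $\tilde{\boldsymbol\Psi}{}^\perp o_j$ on the $\ell_1$ ball of radius $h^2\varrho_n$, in the inner product given by $\tilde\Sigma$. This defines $\hat B$.

**Step 3 (calibration of dense regressions).** Given regressors $X_t$, a response $Y_t$ and a starting value $\tilde\pi$, set $\lambda_l=l\bar\rho^{\,l-1}\lambda$ and

$$
\begin{aligned}
\mu_1&=\mathsf S_{\lambda_1}\big(\mathbb E_1X_t(Y_t-X_t'\tilde\pi)\big),\\
\mu_l&=\mathsf S_{\lambda_l}\big(\mu_{l-1}-C_2^{-1}\mathbb E_lX_tX_t'\mu_{l-1}\big),\qquad l\ge2,\\
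\hat\pi&=\tilde\pi+C_2^{-1}\textstyle\sum_{l\le\bar l}\mu_l .
\end{aligned}\tag{3.3}
$$

For $j=1,\dots,h$, obtain $\hat\pi_j$ from $X_t=W_{t-1}$ and $Y_t=\hat\nu_{t-j}$, starting at column $j$ of $\tilde\Pi$. Put $\hat r_{jt}=\hat\nu_{t-j}-\hat\pi_j'W_{t-1}$. Obtain $\hat\pi_0$ from $X_t=Z_t$ and $Y_t=y_{t+h}-\tilde b'\hat g_t$, starting at the coefficient vector of $\tilde\beta_h'W_t-\tilde b'\tilde\Pi'W_{t-1}$.

**Step 4 (estimator and variance).**

$$
\hat\theta=v_x'\hat\pi_0+\mathbb E_*\big[\hat\nu_t(y_{t+h}-\tilde b'\hat g_t-\hat\pi_0'Z_t)\big]-\mathbb E_*\big[\hat u_t'\hat B\hat r_t\big],\tag{3.4}
$$

$$
\hat\sigma^2=\tilde V_n^{\rm VAR}+\operatorname{tr}\{(\tilde{\boldsymbol\Psi}{}^\perp-\hat B)'\tilde\Sigma(\tilde{\boldsymbol\Psi}{}^\perp-\hat B)\tilde Q\}.\tag{3.5}
$$

**Remarks.**

(i) With $\tilde b=0$ and $\hat B=0$, (3.4) uses the same score as the leading coordinate of the Dettaa–Wang estimator.

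(ii) The regressions in Step 3 need not be sparse. The iteration makes each population normal equation hold up to $O(\lambda)$, which is what the bias bound needs.

## 4. Asymptotic properties

### 4.1 Assumptions

Fix a constant $C_0$ and sequences $d$, $k\ge1$, $k_0\ge1$ and $\delta_n\to0$.

**Condition 4.1.** $d\ge n$, $\ k\log d/n=o(\delta_n^2)$, and $k_0\log d=o(\sqrt n)$.

**Assumption 4.1 (admissible sequences of models).**

(i) *(Stability)* $\limsup_n\sup_{|z|\le1}\|(I-z\mathbf A)^{-1}\|_2<C_0$, and the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$.

(ii) *(Sparsity)* $\|A-A^\circ\|_F=O(n^{-1/2})$ for some $A^\circ$ with at most $k$ nonzero entries per row, and $c^\circ=(\alpha',-\alpha'A^\circ)'$ has at most $k_0$ nonzero entries.

(iii) *(Small entries)* $\||A|\wedge\delta_n\|_2+\||\Sigma|\wedge\delta_n\|_2\to0$.

The remainder in (ii) admits the usual parametric local alternatives, which underlie the delta-method bound. Part (iii) makes thresholding consistent. It holds if $A$ has at most $k$ nonzero entries per row and $k_c$ per column, $\Sigma$ has at most $k_U$ per row, and $\delta_n(\sqrt{kk_c}+k_U)\to0$. Unlike column sparsity, it also allows one variable to have very weak effects on many others.

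The lower bounds are evaluated at sequences of the following kind.

**Assumption 4.2.** The sequence is admissible with $A^\circ=A$, and:

(i) *(Interior point)* The vector $c$ and each row of $A$ have at most $k/3$ nonzero entries, and $\alpha$ has a bounded number of them.

(ii) *(Heterogeneous own responses)* For every nonzero square-summable sequence $(a_j)_{j\ge0}$,
$$\liminf_n\ \frac1d\sum_{i=1}^d\Big(\sum_{j\ge0}a_j(\Psi_j)_{ii}\Big)^2>0.$$

(iii) *(Large system)* $k\to\infty$, and $d\ge(n/\min\{k,\sqrt n\})^{2+\epsilon_0}$ for some $\epsilon_0>0$.

Part (ii) says that no linear restriction is shared by the own responses of nearly all series. It holds if a nonvanishing share of the series have own responses $\rho_i^{\,j}$ and the $\rho_i$ have a limiting distribution with infinite support. Indeed, a nonzero analytic function cannot vanish on such a support.

Call a pair $(\hat\theta,\hat\sigma)$ **Wald-valid** if, along every admissible sequence, for all $z\ge0$, $\iota>0$ and both signs,

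$$
\liminf_n\mathbb P\{\pm\sqrt n(\hat\theta-\theta_h)\le z\hat\sigma+\iota\}\ge\Phi(z).\tag{4.1}
$$

This holds whenever the $t$-statistic is asymptotically standard normal. It also allows conservative or degenerate standard errors. The pair **achieves variance** $\sigma_n^2$ at a given sequence of models if $\hat\sigma^2\le\sigma_n^2+o_p(1)$ there, where $\sigma_n$ is nonrandom.

### 4.2 Theoretical results

Condition 4.1 is maintained from here on.

**Theorem 4.1 (attainment).** *If $\varrho_n\tau_n\to0$, the pair (3.4)–(3.5) is Wald-valid and achieves variance $V_n(\varrho_n)$ at every admissible sequence. If also $\liminf_nV_n^{\rm VAR}>0$, then $\sqrt n(\hat\theta-\theta_h)/\hat\sigma\to_d\mathcal N(0,1)$.*

The converse rests on the following construction. Fix integers $L\ge1$ and $j_1,\dots,j_L\ge0$. Let $\|D_0\|_F=O(1)$, and let each $c_l\in\mathbb R^{dp}$ have bounded norm and at most $k/3$ nonzero entries. For constants $a,\chi>0$, let $f_l\in\mathbb R^d$ satisfy, for large $n$,

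$$
\alpha'f_l=0,\qquad\|f_l\|_2\le a,\qquad\|f_l\|_\infty\le\chi\tau_n .
$$

Let $P^*$ be the law of the locally misspecified model

$$
w_t=AW_{t-1}+n^{-1/2}\Big(D_0W_{t-1}+\sum_{l=1}^Lf_lc_l'W_{t-2-j_l}\Big)+u_t .\tag{4.2}
$$

With sums over nonnegative $i,i'$, put

$$
\dot\beta^{(\ell)}=\sum_{i+i'=h-1}\psi_i'D_0\mathbf A^{i'}\mathsf e_\ell+\sum_{l=1}^L\ \sum_{i+i'=h-2-j_l}(\psi_i'f_l)(c_l'\mathbf A^{i'}\mathsf e_\ell).\tag{4.3}
$$

**Proposition 4.1 (sparse VARs imitate omitted lags).** *Let Assumption 4.2 hold. For each $\eta>0$ there is $C_\eta$ with the following property. If $\chi\le1/C_\eta$, there are finitely supported priors on VAR($p$) models $(\check A,\Sigma)$, with mixture laws $\bar P$, such that:*

*(i) every sequence drawn from their supports is admissible and has $\|\check A-A\|_F\to0$;*

*(ii) $\limsup_n{\rm TV}(\bar P,P^*)\le Ca\eta+C_\eta a\chi$;*

*(iii) uniformly over the supports and over $\ell\le p$,*
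$$\big|\sqrt n\{\beta_h^{(\ell)}(\check A)-\beta_h^{(\ell)}(A)\}-\dot\beta^{(\ell)}\big|\le Ca\eta+o(1).$$

*Neither constant depends on $a$, $\chi$ or $D_0$, and $C$ does not depend on $\eta$.*

If the misspecification is scaled down, $a$ and $\chi$ shrink together, so the term $C_\eta a\chi$ is of second order. This is what yields an exact constant in the main result.

**Theorem 4.2 (efficiency bound).** *Consider a sequence satisfying Assumption 4.2.*

*(i) If a Wald-valid pair achieves variance $\sigma_n^2$ there, then for every $\epsilon>0$,*
$$\liminf_n\{\sigma_n^2-V_n(\epsilon/\tau_n)\}\ge0.$$

*(ii) Let an interval for $\theta_h$, of any form, have asymptotic coverage at least $1-\alpha_0$ along every admissible sequence. Suppose that, at the given sequence, its length is at most $2\Phi^{-1}(1-\alpha_0/2)\sigma_n/\sqrt n$ with probability tending to one. Then $\liminf_n\{\sigma_n^2-V_n(\varrho_n)\}\ge0$ whenever $\varrho_n\tau_n\to\infty$.*

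**Corollary 4.1.** *At a sequence satisfying Assumption 4.2:*

*(i) The minimum of $\limsup_n\sigma_n^2$ over variances achieved by Wald-valid pairs is exactly $V^*$. It is attained by (3.4) with $\varrho_n=\epsilon_n/\tau_n$, where $\epsilon_n\to0$ slowly enough for that sequence.*

*(ii) A Wald-valid pair can achieve $V_n^{\rm VAR}$ if and only if $V_n(\epsilon/\tau_n)-V_n^{\rm VAR}\to0$ for every $\epsilon>0$.*

*(iii) If $\liminf_n\tau_n>0$ and $\theta_1=\dots=\theta_{h-1}=0$, then $V^*=\limsup_nV_n^{\rm LP}$.*

Part (iii) gives conditions under which the LP variance is optimal although the VAR is correctly specified. The last result explains the restriction to the leading coefficient.

**Theorem 4.3 (the other Granger coefficients).** *Let Assumption 4.2 hold with $p\ge2$. Suppose that, for some $\varrho_n$ with $\varrho_n\tau_n\to\infty$,*
$$\liminf_n\ \min_{|B|_1\le\varrho_n}\|\boldsymbol\Psi^\perp-B\|_F>0 .$$
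*Fix a linear combination of $\beta_h^{(1)},\dots,\beta_h^{(p)}$ that puts nonzero weight on some $\ell\ge2$. Let an interval for it have asymptotic coverage at least $1-\alpha_0$ along every admissible sequence. Then, at the given sequence and for every $\bar C<\infty$,*
$$\liminf_n\mathbb P\{\text{length}>\bar C/\sqrt n\}\ge1-2\alpha_0 .$$

This does not contradict the joint normality result of Dettaa and Wang (2024), who also restrict the columns of $A$. Our alternatives give the cause many weak outgoing links. Theorem 4.3 shows that some restriction beyond Assumption 4.1 is necessary for root-$n$ inference on the full vector.

## 5. Conclusion

For the Gaussian systems considered here, the efficient variance of the leading Granger coefficient is the delta-method variance plus the contribution of the dense part of the local projections. The VAR restrictions should be imposed on the sparse part only. On the dense part, a correctly specified sparse VAR can imitate a misspecified one.

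The results are asymptotic, and the tuning uses the constants that define the class. We do not determine the bound for smaller $d$, homogeneous dynamics, column-sparse classes, non-Gaussian innovations or growing horizons. For intervals not of Wald form, the exact length remains open when $V_n(\varrho)$ varies at the scale $\varrho\asymp1/\tau_n$.

# Appendix

## A.1 Guide to the appendix

Section A.2 proves the main results, Section A.3 states six lemmas, and Section A.4 proves them. Statements are understood for large $n$. Three standard facts are used throughout.

**(F1)** By Cauchy's estimate, Assumption 4.1(i) gives $\|\mathbf A\|_2\le C_0$. The resolvent is then bounded on a slightly larger disc, so $\|\mathbf A^j\|_2\le C\varphi^j$ for some $\varphi<1$. The spectral density of $w_t$ is bounded above and below, and hence so is the covariance matrix of any stretch of the stationary process. The matrices of Section 2 are locally Lipschitz in $(A,\Sigma)$ in spectral norm, uniformly in $d$.

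**(F2)** If the eigenvalues of $\mathcal C_1,\mathcal C_2$ are bounded above and below, Pinsker's inequality gives
$${\rm TV}\{\mathcal N(\mu_1,\mathcal C_1),\mathcal N(\mu_2,\mathcal C_2)\}\le C(\|\mu_1-\mu_2\|_2+\|\mathcal C_1-\mathcal C_2\|_F).$$

**(F3)** Consider a centered quadratic form in standard normal variables, with bounded variance $\sigma^2$ and a matrix whose spectral norm tends to zero. Diagonalizing shows that its characteristic function is $e^{-t^2\sigma^2/2}+o(1)$.

## A.2 Proofs of main results

### Proof of Theorem 4.1

By Lemma A.1(i) we may treat the blocks as independent and stationary. Condition on all blocks except $I_*$. Let $\pi_0^*,\dots,\pi_h^*$ be the population coefficients of the regressions in Step 3, with the estimated responses held fixed. Put $\Gamma_Z=\mathbb EZ_tZ_t'$ and

$$
\mathsf r_0=\Gamma_Z(\pi_0^*-\hat\pi_0),\qquad \mathsf r_j=\Gamma(\pi_j^*-\hat\pi_j),\quad j\ge1.
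$$

Lemma A.2 and (F1) show that the starting values are consistent in $\ell_2$. Lemmas A.3 and A.4 then give, with probability tending to one,

$$
\|\mathsf r_j\|_\infty\le C\lambda,\qquad\|\mathsf r_j\|_2=o(1),\qquad|\hat B|_1\le C\varrho_n,\qquad\|\hat B\|_F\le C .
$$

*Bias.* The vector $\hat g_t$ is independent of $u_t$, so its projection on $Z_t$ involves only $W_{t-1}$. Thus $v_x'\pi_0^*=\theta_h$. Also $\Gamma_Zc=v_x$, and $\hat r_t$ is independent of $u_t$. The conditional mean of $\hat\theta-\theta_h$ is therefore

$$
(\hat c-c)'\mathsf r_0-\sum_{j=1}^h\hat B_j'(A-\hat A)\mathsf r_j,
$$

where $\hat B_j$ is column $j$. Add and subtract $c^\circ$ and $A^\circ$. By Lemma A.2 and (3.2), the absolute value is at most
$$C(k_0+k\varrho_n)\lambda^2+O(n^{-1/2})\max_j\|\mathsf r_j\|_2=o(n^{-1/2}).$$

*Fluctuation.* We have $\|\hat B'(\hat A-A)\|_F\le C\varrho_n\sqrt k\lambda=o(1)$. Hence the coefficient vectors of

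$$
\hat\nu_t,\qquad y_{t+h}-\tilde b'\hat g_t-\hat\pi_0'Z_t,\qquad\hat B'\hat u_t,\qquad\hat r_t
$$

are within $o_p(1)$ of those of $\nu_t$, $e_{t,h}-b'r_t$, $\hat B'u_t$ and $r_t$. By Lemma A.1(ii), these replacements change the centered averages by $o_p(n^{-1/2})$. Re-indexing $\sum_t\nu_te_{t,h}$ as $\sum_tu_t'\boldsymbol\Psi g_t$ alters boundedly many terms. Therefore

$$
\sqrt n(\hat\theta-\theta_h)=|I_*|^{-1/2}\sum_{t\in I_*}S_t(\hat B)+o_p(1).
$$

Conditionally, the leading term is a quadratic form of spectral norm $O(n^{-1/2})$. By (3.1) and (F1), its variance is $\hat\sigma^2+o_p(1)$. Since $\hat\sigma$ depends only on $I_0$, (F3) gives (4.1) and the claim about the $t$-statistic.

*Variance.* Lemma A.4(i), at the true parameters and radius $\varrho_n$, gives a bounded $B$ with $|B|_1\le h^2\varrho_n$ and $V_n^{\rm VAR}+\|\boldsymbol\Psi^\perp-B\|_*^2\le V_n(\varrho_n)$. The same lemma, at the estimated parameters and radius $h^2\varrho_n$, shows that $\hat\sigma^2$ is at most (3.5) evaluated at this $B$. That value is at most $V_n(\varrho_n)+o_p(1)$. ∎

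### Proof of Proposition 4.1

Replacing $A$ by $A_0=A+D_0/\sqrt n$ changes $\sqrt n\beta_h^{(\ell)}$ by the first sum in (4.3) plus $o(1)$. It changes the resolvent by $O(n^{-1/2})$ on the unit disc. Within this proof, $\mathbf A$ and $\Psi(z)=\sum_j\Psi_jz^j$ refer to $A_0$.

For a matrix power series $T(z)=\sum_jT_jz^j$, put $\|T\|_{(n)}^2=n\sum_j\|T_j\|_F^2$. By Parseval's identity, this is $n$ times the average of $\|T(z)\|_F^2$ over the unit circle.

**Step 1: the prior.** Put $s=\lfloor\min\{k,\sqrt n\}/(3L)\rfloor$ and $\bar f=4L\chi s\log d/\sqrt n$. Then $\|f_l\|_\infty\le\bar f$. For $k\le\sqrt n$ this follows from $\chi\tau_n\le\bar f$, and for $k>\sqrt n$ from $\bar f\to\infty$.

For each $l$, partition the coordinates into groups. One group is the support $N$ of $\alpha$. Form the others greedily, closing a group once the norm of $f_l$ on it reaches $\bar f$. Each restriction of $f_l$ to a group then has norm at most $C\bar f$ and is orthogonal to $\alpha$. There are at most $2+a^2/\bar f^2$ groups.

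Give each group $s$ *slots*. By Assumption 4.2(iii), the total number of slots satisfies

$$
K=O\Big(s+\frac{n}{s\log^2d}\Big)=O(n/s),\qquad K+n/s\le d^{1/2-\epsilon_1},\tag{A.1}
$$

where $\epsilon_1\in(0,1/2)$ depends only on $\epsilon_0$.

Lemma A.5 gives weights $|\kappa_{li}|\le\kappa=\kappa(\eta)$ such that $d^{-1}\sum_i\kappa_{li}\Psi_{ii}(z)$ is within $\eta+o(1)$ of $z^{j_l}$ in $L^2$ of the circle.

For a slot $q$ belonging to term $l$, let $f_{(q)}$ be the restriction of $f_l$ to its group, and let $c_{(q)}=c_l$. Independently for all slots, draw a uniform index $i_q\in\{1,\dots,d\}$ and an independent uniform sign $\varsigma_q$. Put $\kappa_{(q)}=\kappa_{li_q}$. Let $\lambda_0^2=c_*\log d/n$, where the small constant $c_*$ is fixed in Step 6. Define

$$
\Delta_{\rm in}=\lambda_0\sum_q\varsigma_qv_{i_q}c_{(q)}',\qquad
\Delta_{\rm out}=\frac1{\lambda_0s\sqrt n}\sum_q\varsigma_q\kappa_{(q)}f_{(q)}v_{i_q}'J,
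$$

and $\check A=A_0+\Delta_{\rm in}+\Delta_{\rm out}$. Thus series $i_q$ receives a weak input and relays it to one group. We require $\chi\le c_*/\kappa$, so that

$$
n\lambda_0^2+\frac{\kappa^2\|f_{(q)}\|_2^2}{\lambda_0^2s^2}\le Cc_*\log d .\tag{A.2}
$$

By (A.1), with probability tending to one the $i_q$ are distinct and outside $N$. On this event, for each $l$, different groups occupy disjoint rows and columns of $\Delta_{\rm out}$. Hence

$$
\|\Delta_{\rm in}\|_F^2\le CK\lambda_0^2=o(1),\qquad
\|\Delta_{\rm out}\|_F\le\frac{C\kappa a}{\sqrt{c_*s\log d}}=o(1),\qquad
\|\Delta_{\rm out}\|_2\le\frac{C\kappa\bar f}{\sqrt{c_*s\log d}} .\tag{A.3}
$$

Each row of $A+\Delta_{\rm in}+\Delta_{\rm out}$ has at most $k/3+k/3+Ls\le k$ nonzero entries. Also $\alpha'\Delta_{\rm in}=\alpha'\Delta_{\rm out}=0$, so $c^\circ$ is unchanged. Parts (i) and (iii) of Assumption 4.1 survive perturbations of vanishing Frobenius norm. This gives claim (i) on the event.

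At the end we condition the prior on this event and on the $o_p$ terms below being bounded by deterministic null sequences. The conditioning event has probability tending to one, so it changes any mixture by $o(1)$ in total variation.

**Step 2: moment bounds.** Independence of the signs, uniformity of the indices and (A.2) give, for any nonrandom conformable complex matrices $M_1,M_2$,

$$
n\mathbb E\|\Delta_{\rm out}M_1\|_F^2+n\mathbb E\|M_2\Delta_{\rm in}\|_F^2\le\frac{CK\log d}{d}\big(\|M_1\|_F^2+\|M_2\|_F^2\big).\tag{A.4}
$$

By (A.1), this is $o(1)$ for matrices of bounded spectral norm and rank $O(n/s)$.

Next,
$$
\Delta_{\rm out}(I-z\mathbf A)^{-1}J'\Delta_{\rm in}=\frac1{s\sqrt n}\sum_{q,q'}\varsigma_q\varsigma_{q'}\kappa_{(q)}\Psi_{i_qi_{q'}}(z)f_{(q)}c_{(q')}' .
$$

Terms belonging to different unordered pairs $q\ne q'$ are uncorrelated, and $\mathbb E|\Psi_{i_qi_{q'}}(z)|^2\le C/d$. Their sum has expected squared $\|\cdot\|_{(n)}$-norm $O(K^2\log^2d/(nd))=o(1)$.

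The terms with $q=q'$ are independent, with total variance $O(1/s)$ in that norm. Their means add up to $n^{-1/2}\sum_l\{d^{-1}\sum_i\kappa_{li}\Psi_{ii}(z)\}f_lc_l'$. Therefore

$$
\Big\|\Delta_{\rm out}(I-z\mathbf A)^{-1}J'\Delta_{\rm in}-n^{-1/2}\sum_lz^{j_l}f_lc_l'\Big\|_{(n)}\le Ca\eta+o_p(1).\tag{A.5}
$$

**Step 3: the Granger coefficients.** Expand $v_y'J(\mathbf A+J'\Delta_{\rm in}+J'\Delta_{\rm out})^h\mathsf e_\ell$. Apart from the unperturbed term, each term is a word in the letters "in" and "out", separated by powers of $\mathbf A$.

By (A.4), a word is $o_p(n^{-1/2})$ if it begins with "in" or ends with "out". The same holds if it has two equal adjacent letters, because the row space of $\Delta_{\rm in}$ and the column space of $\Delta_{\rm out}$ lie in nonrandom spaces of dimension at most $K$.

The remaining words are repetitions of "out, in". By (A.5), $\sqrt n\,\Delta_{\rm out}\mathbf A^jJ'\Delta_{\rm in}$ is within $Ca\eta+o_p(1)$ of $\sum_{l:j_l=j}f_lc_l'$. Words with two or more such pairs are thus $O_p(n^{-1})$. Words with one pair give the second sum in (4.3). This proves (iii).

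**Step 4: separating the system into two parts.** Transform the data bijectively to $\xi_t=\Sigma^{-1/2}(w_t-A_0W_{t-1})$, and stack them in $\xi\in\mathbb R^{nd}$. Identify a power series $T(z)$ with its block lower-triangular Toeplitz matrix on $n$ dates. This identification respects products, and $\|T\|_2\le\sup_{|z|=1}\|T(z)\|_2$ and $\|T\|_F\le\|T\|_{(n)}$. Transposes below are transposes of these matrices.

For $T(0)=0$, let $P_T$ be the law of $(I-T)^{-1}\zeta$, with $\zeta$ standard normal. By strict triangularity, the Kullback–Leibler divergence of $P_T$ from $P_{\bar T}$ is $\frac12\|(T-\bar T)(I-T)^{-1}\|_F^2$. Hence

$$
{\rm TV}(P_T,P_{\bar T})\le\|T-\bar T\|_{(n)}\qquad\text{if }\|T\|_2\le1/2.\tag{A.6}
$$

Put $\mathsf W(z)=(I-z\mathbf A)^{-1}J'\Sigma^{1/2}$. The model $\check A$ has law $P_{F+G}$, and $P^*=P_R$, where

$$
F=z\Sigma^{-1/2}\Delta_{\rm out}\mathsf W,\qquad G=z\Sigma^{-1/2}\Delta_{\rm in}\mathsf W,\qquad
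R=n^{-1/2}\sum_lz^{j_l+2}\Sigma^{-1/2}f_lc_l'\mathsf W .
$$

Let $\mathsf P$ be the orthogonal projection in $\mathbb R^d$ on the span of all $\Sigma^{-1/2}f_{(q)}$ and of the first $\lceil\sqrt n\rceil$ coefficient vectors of each $c_l'\mathsf W(z)$. It is nonrandom and has rank $O(n/s)$. Put $\mathsf P^\perp=I-\mathsf P$ and

$$
\bar F=\mathsf PF\mathsf P^\perp,\qquad\bar G=\mathsf P^\perp G\mathsf P,\qquad\bar R=\mathsf PR\mathsf P .
$$

We have $\mathsf PF=F$ and $\mathsf PR=R$. In the norm $\|\cdot\|_{(n)}$, the terms $F\mathsf P$ and $\mathsf PG$ are $o_p(1)$ by (A.4). The terms $G\mathsf P^\perp$ and $R\mathsf P^\perp$ are negligible by geometric decay. Together with (A.5), this gives

$$
\|F+G-\bar F-\bar G\|_{(n)}+\|R-\bar R\|_{(n)}=o_p(1),\qquad\|\bar F\bar G-\bar R\|_{(n)}\le Ca\eta+o_p(1).\tag{A.7}
$$

By (A.6), it remains to compare the mixture of the $P_{\bar F+\bar G}$ with $P_{\bar R}$.

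**Step 5: reversing the outgoing links.** Write $\xi^1=\mathsf P\xi$ and $\xi^2=\mathsf P^\perp\xi$. Under $P_{\bar F+\bar G}$ we have $\xi^1=\bar F\xi^2+\zeta^1$ and $\xi^2=\bar G\xi^1+\zeta^2$. The bijective transform

$$
\big((I-\bar F\bar G)\xi^1,\ \xi^2-\bar G\xi^1\big)=(\zeta^1+\bar F\zeta^2,\ \zeta^2)
$$

has the first of the following covariance matrices:

$$
\begin{pmatrix}I+\bar F\bar F'&\bar F\\ \bar F'&I\end{pmatrix},\qquad
\begin{pmatrix}I&\bar F\\ \bar F'&I+\bar F'\bar F\end{pmatrix}.
$$

Replace it by the second. By (F2) and (A.3), the cost in total variation is at most

$$
C\|\bar F\|_2\|\bar F\|_F\le C\sqrt n\,\|\Delta_{\rm out}\|_2\|\Delta_{\rm out}\|_F\le C\kappa^2a\chi/c_* .
$$

Under the new law, $(I-\bar F\bar G)\xi^1$ is standard normal. Given $\xi^1$, the vector $\xi^2$ is normal with identity covariance and mean $(\bar G+\bar F'-\bar F'\bar F\bar G)\xi^1$.

Dropping $\bar F'\bar F\bar G$ from this mean costs at most $C\|\bar F\|_2\|\bar F\bar G\|_F=o_p(1)$. Replacing the law of $\xi^1$ by its law under $P_{\bar R}$ costs at most $Ca\eta+o_p(1)$, by (A.6) and (A.7). The result differs from $P_{\bar R}$ only in that $\xi^2$ has conditional mean $(\bar G+\bar F')\xi^1$ rather than zero.

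**Step 6: the relaying series cannot be found.** The law of $\xi^1$ no longer depends on the draw from the prior. Given $\xi^1$, the conditional mean has the form $\sum_q\varsigma_q\mu_{q,i_q}$, where $\mu_{q,i}$ is the contribution of slot $q$ with index $i$ and positive sign. From the definitions of $F$ and $G$, for any $\mathsf t\in\mathbb R^d$,

$$
\Big\|\sum_i\mathsf t_i\mu_{q,i}\Big\|_2\le C\|\mathsf t\|_2\Big(\lambda_0\|c_{(q)}'\mathsf W\xi^1\|_2+\frac{\kappa\|f_{(q)}'\Sigma^{-1/2}\xi^1\|_2}{\lambda_0s\sqrt n}\Big).
$$

The two Gaussian $n$-vectors on the right have covariances at most $CI$ and $C\|f_{(q)}\|_2^2I$. With probability at least $1-2Ke^{-n}$, their norms are at most $C\sqrt n$ and $C\sqrt n\|f_{(q)}\|_2$ for every $q$. By (A.2), the square of the left side is then at most $Cc_*\log d\,\|\mathsf t\|_2^2$.

Choose $c_*$ so that $Cc_*\le\epsilon_1^2/2$. Lemma A.6 shows that the conditional mixture is within $o(1)$ of $\mathcal N(0,I)$. Adding the costs from Steps 4–6 proves (ii). ∎

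### Proof of Theorem 4.2

In part (i), put $\varrho_n=\epsilon/\tau_n$. Suppose the conclusion fails along a subsequence. Take $H$ and $M=\Sigma^{-1}H$ from Lemma A.4(ii). Let $P_a^*$ be the law of $w_t=AW_{t-1}+a\phi_t/\sqrt n+u_t$, where

$$
\phi_t=\Sigma\boldsymbol\Psi\Pi'W_{t-1}+Hr_t
=(\Sigma\boldsymbol\Psi-H)\Pi'W_{t-1}+\sum_{j=1}^hH_j(\alpha'JW_{t-j}-\alpha'AW_{t-j-1}).
$$

This has the form (4.2). Each $f_l$ is a column of $aH$, and each $c_l$ is $J'\alpha$ or $-A'\alpha$.

Note that $\mathbb E W_{t-i}\nu_{t-j}$ equals $\mathbf A^{j-i}\mathsf e_1$ for $j\ge i$ and zero otherwise. Hence (4.3) gives $\dot\beta^{(1)}=a\dot\theta_n$, where

$$
\dot\theta_n=\mathbb E(\boldsymbol\Psi g_t)'\phi_t=V_n^{\rm VAR}+\langle\boldsymbol\Psi,M\rangle_* .
$$

Also put $\mathcal I_n=\mathbb E\phi_t'\Sigma^{-1}\phi_t=V_n^{\rm VAR}+\|M\|_*^2$. Along a further subsequence, $\dot\theta_n\to\dot\theta$ and $\mathcal I_n\to\mathcal I$, and by Lemma A.4(ii) there is $\sigma>0$ with

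$$
\dot\theta\ge\mathcal I>\sigma^2>\limsup_n\sigma_n^2 .\tag{A.8}
$$

Whiten the data as in Step 4 above, now using $A$. Then $P_a^*=P_{aT}$ with $\|T\|_2=O(n^{-1/2})$ and $\|T\|_F^2\to\mathcal I$. Moreover,
$$\log(dP_a^*/dP_0^*)=a\,\xi'T\xi-\tfrac12a^2\|T\xi\|_2^2.$$
Since $T$ is strictly triangular, $\xi'T\xi$ has mean zero and variance $\|T\|_F^2$ under $P_0^*$. By (F3), it converges to $\mathcal N(0,\mathcal I)$, while $\|T\xi\|_2^2\to_p\mathcal I$. The family is therefore locally asymptotically normal with information $\mathcal I$.

*Part (i).* Here $\|H\|_{\max}=O(\tau_n)$, so Proposition 4.1 applies with $\chi$ proportional to $a$. Fix a small $\eta$, then a small $a>0$, then a small $\iota>0$. With $\theta_h$ evaluated at the given sequence, let

$$
\mathcal E=\{\sqrt n(\hat\theta-\theta_h)>\iota\}\cup\{\hat\sigma>\sigma\}.
$$

By (4.1) with $z=0$, $\limsup P_0^*(\mathcal E)\le1/2$. The Neyman–Pearson lemma gives $\limsup P_a^*(\mathcal E)\le\Phi(a\sqrt{\mathcal I})$.

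Every selection from the prior supports is admissible, so (4.1) holds uniformly over them. Apply it with the negative sign and $z=\{a(\dot\theta-C\eta)-3\iota\}/\sigma$. By Proposition 4.1(iii), the event in (4.1) is then contained in $\mathcal E$. Thus $\liminf\bar P(\mathcal E)\ge\Phi(z)$.

Using Proposition 4.1(ii) and letting $\iota\downarrow0$ gives, for a constant $C_\eta'$ that does not depend on $a$,

$$
\Phi\big(a(\dot\theta-C\eta)/\sigma\big)\le\Phi(a\sqrt{\mathcal I})+Ca\eta+C_\eta'a^2 .
$$

Subtract $1/2$, divide by $a$, and let $a\downarrow0$ and then $\eta\downarrow0$. This gives $\dot\theta\le\sigma\sqrt{\mathcal I}$, contradicting (A.8).

*Part (ii).* Now $\|H\|_{\max}=o(\tau_n)$. For any real $a$, we may therefore take $\eta$ and then $\chi$ arbitrarily small. It follows that, for each $\iota>0$, the interval comes within $\iota/\sqrt n$ of $\theta_h+a\dot\theta/\sqrt n$ with $P_a^*$-probability at least $1-\alpha_0-o(1)$. By contiguity, its length bound also holds under $P_a^*$.

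Let $\hat t$ be $\sqrt n$ times the difference between the midpoint and $\theta_h$, and put $t_0=\sigma\Phi^{-1}(1-\alpha_0/2)$. Then $\limsup P_a^*(|\hat t-a\dot\theta|>t_0)\le\alpha_0$ for every $a$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, in a locally asymptotically normal family,

$$
\sup_{\mathcal A\text{ finite}}\ \liminf_n\ \max_{a\in\mathcal A}P_a^*(|\hat t-a\dot\theta|>t_0)\ge\mathbb P\{|\mathcal N(0,\dot\theta^2/\mathcal I)|>t_0\}.
$$

Again $\dot\theta\le\sigma\sqrt{\mathcal I}$, a contradiction. ∎

### Proof of Corollary 4.1

Theorem 4.2(i) gives the lower bound in (i) and necessity in (ii). For each $\epsilon$, $\limsup_nV_n(\epsilon/\tau_n)\le V^*$. A diagonal argument gives $\epsilon_n\to0$ with the same property, and Theorem 4.1 then gives attainment. Sufficiency in (ii) follows in the same way. For (iii), note that $b=0$ and $|V_n(\varrho)-V_n(0)|\le C\varrho$. ∎

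### Proof of Theorem 4.3

It suffices to argue along subsequences. Apply Lemma A.4(ii) with $I_h$ in place of $Q$. This gives $\liminf\operatorname{tr}(\boldsymbol\Psi'H)>0$. Along a further subsequence, some column $f$ of $H$ and some fixed $i_0\le h-1$ therefore satisfy $\liminf\psi_{i_0}'f>0$. Also $\alpha'f=0$ and $\|f\|_\infty=o(\tau_n)$.

Choose $\ell\ge2$ with nonzero weight, and put $j=h-2-i_0\ge-1$. In (4.2), use the two terms

$$
af\,\mathsf e_\ell'W_{t-2-j}\qquad\text{and}\qquad-af\,\mathsf e_{\ell-1}'W_{t-3-j},
$$

placing the first in $D_0$ if $j=-1$. Both involve the same lag of $x$, so they cancel. Hence $P^*$ is the law of the given model.

Since $\mathsf e_\ell'\mathbf A=\mathsf e_{\ell-1}'$, all summands in (4.3) cancel except the one with $i'=0$ from the first term. Thus $\dot\beta^{(\ell)}=a\psi_{i_0}'f$, and the other $\dot\beta^{(\ell')}$ vanish.

Fix $\iota>0$. Take $a$ large, then $\eta$ small, then $\chi$ small. Proposition 4.1 gives a mixture within $\iota+o(1)$ of the given model. On its support, the target differs from the original value by more than $\bar C/\sqrt n$.

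Under the given model, the interval therefore contains such a distant point with probability at least $1-\alpha_0-\iota-o(1)$. It contains the original value with probability at least $1-\alpha_0-o(1)$. Intersect the two events and let $\iota\downarrow0$. ∎

## A.3 Auxiliary lemmas

Lemmas A.1–A.3 concern an admissible sequence and the tuning of Section 3.

**Lemma A.1.** *(i) The observations used in the different blocks are jointly within $o(1)$, in total variation, of independent stationary stretches.*

*(ii) Let $X_t,Y_t$ be scalar linear combinations of $w_{t-h-p},\dots,w_{t+h}$ whose coefficient vectors have norms $a_X,a_Y$. Under stationarity, for $1\le r\le T$,*
$$\mathbb P\Big\{\Big|T^{-1}\sum_{t\le T}X_tY_t-\mathbb EX_tY_t\Big|>Ca_Xa_Y\sqrt{r/T}\Big\}\le2e^{-r}.$$

**Lemma A.2.** *With probability tending to one,*
$$\max_i\|\hat A_{i\cdot}-A^\circ_{i\cdot}\|_1\le Ck\lambda,\qquad\max_i\|\hat A_{i\cdot}-A_{i\cdot}\|_2\le C\sqrt k\lambda,$$
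$$\|\hat c-c^\circ\|_1\le Ck_0\lambda,\qquad\|\hat c-c\|_2\le C\sqrt{k_0}\lambda .$$
*Moreover, $\|\tilde A-A\|_2+\|\tilde\Sigma-\Sigma\|_2=o_p(1)$.*

**Lemma A.3.** *In (3.3), let $X_t$ be $W_{t-1}$ or $Z_t$, with covariance $\Gamma_X$. Let $Y_t$ be as in Lemma A.1(ii), with $a_Y\le C$ and population regression coefficient $\pi^*$. Suppose that $\tilde\pi$ and the coefficients of $Y_t$ are fixed given $I_0$, and that $\|\tilde\pi-\pi^*\|_2\le1$. Then, with probability tending to one,*
$$\|\Gamma_X(\hat\pi-\pi^*)\|_\infty\le C\lambda,\qquad\|\hat\pi-\pi^*\|_2\le C\|\tilde\pi-\pi^*\|_2 .$$

**Lemma A.4.** *Here $Q$ may be any bounded positive semidefinite $h\times h$ matrix.*

*(i) Construct $B$ from $(\boldsymbol\Psi^\perp,\Sigma,Q)$ as in Step 2 of Section 3.2, with radius $\varrho$, and put $M=\boldsymbol\Psi^\perp-B$. Then*
$$|B|_1\le h^2\varrho,\qquad\|B\|_F\le C,\qquad\|\Sigma M\|_{\max}\le C/\varrho,$$
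$$\langle\boldsymbol\Psi^\perp,M\rangle_*\ge\|M\|_*^2,\qquad\|M\|_*^2\le\min_{|\bar B|_1\le\varrho}\|\boldsymbol\Psi^\perp-\bar B\|_*^2 .$$

*(ii) Let Assumption 4.2(i) hold and let $\varrho_n>0$. Every subsequence has a further subsequence with matrices $H=\Sigma M$ such that $\alpha'H=0$, $\|H\|_F\le C$, $\|H\|_{\max}=O(1/\varrho_n)$, and*
$$\langle\boldsymbol\Psi,M\rangle_*\ge\|M\|_*^2-o(1),\qquad\|M\|_*^2\ge\min_{|B|_1\le\varrho_n}\|\boldsymbol\Psi^\perp-B\|_*^2-o(1).$$

**Lemma A.5.** *Under Assumption 4.2, for each $j\ge0$ and $\eta>0$ there is $\kappa<\infty$ with the following property. For all large $n$, some weights $|\kappa_i|\le\kappa$ bring $d^{-1}\sum_i\kappa_i\Psi_{ii}(z)$ within $\eta$ of $z^j$ in $L^2$ of the unit circle.*

**Lemma A.6.** *Let $0<\epsilon_1<1/2$, $K\le d^{1/2-\epsilon_1}$ and $\Lambda=\frac12\epsilon_1^2\log d$. Suppose vectors $\mu_{q,i}$, for $q\le K$ and $i\le d$, satisfy $\|\sum_i\mathsf t_i\mu_{q,i}\|_2^2\le\Lambda\|\mathsf t\|_2^2$ for all $q$ and $\mathsf t$. Put $\mu=\sum_q\varsigma_q\mu_{q,i_q}$, with independent uniform signs and indices. Then the mixture of the laws $\mathcal N(\mu,I)$ is within $o(1)$ of $\mathcal N(0,I)$ in total variation as $d\to\infty$, uniformly over such arrays.*

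## A.4 Proofs of lemmas

**Proof of Lemma A.1.** (i) Given the past up to $t$, the state $W_{t+j}$ is $\mathcal N(\mathbf A^jW_t,\Gamma-\mathbf A^j\Gamma\mathbf A'^j)$. By (F1) and (F2), its expected distance from $\mathcal N(0,\Gamma)$ is at most $C\sqrt d\,\varphi^j$. After allowing for leads and lags, each gap has $j\ge\sqrt n/2$. Use the Markov property, sum over the $\bar l+2$ gaps, and recall that $\log d=o(\sqrt n)$.

(ii) By (F1), the sum is a Gaussian quadratic form of rank at most $2T$ and spectral norm at most $Ca_Xa_Y$. Diagonalize it and apply Bernstein's inequality. ∎

**Proof of Lemma A.2.** The argument is standard; see Basu and Michailidis (2015) and Bickel and Levina (2008). By Lemma A.1 and Assumption 4.1(ii), all $A_{i\cdot}^\circ$ and $c^\circ$ are feasible with probability tending to one.

Put $\hat\Gamma=\mathbb E_0W_{t-1}W_{t-1}'$. Lemma A.1 and a net argument give $|v'(\hat\Gamma-\Gamma)\bar v|\le C\sqrt{k\log d/m}=o(1)$ for all $k$-sparse unit vectors $v,\bar v$.

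The error $e=(\hat A_{i\cdot}-A_{i\cdot}^\circ)'$ satisfies $\|e\|_1\le2\sqrt k\|e\|_2$. Splitting it into blocks of $k$ entries by magnitude writes it as a sum of $k$-sparse vectors whose norms add to at most $3\|e\|_2$. Hence
$$\|e\|_2^2/C\le e'\hat\Gamma e\le2\lambda\|e\|_1 .$$
This gives the row bounds and $e'\hat\Gamma e\le Ck\lambda^2$. The argument for $\hat c$ is the same.

Lemma A.1 and the Cauchy–Schwarz inequality now give $\|\mathbb E_0\hat u_t\hat u_t'-\Sigma\|_{\max}\le C\sqrt k\lambda$. By (3.2), both this error and $\|\hat A-A\|_{\max}$ are below $\delta_n$. Entrywise, therefore, $|\tilde A-A|\le2(|A|\wedge\delta_n)$, and likewise for $\Sigma$. Assumption 4.1(iii) completes the proof. ∎

**Proof of Lemma A.3.** Take $C_2>1$ so that the eigenvalues of $\Gamma_X$ lie in $[C_2^{-1},C_2]$. Define

$$
\bar\mu_1=\Gamma_X(\pi^*-\tilde\pi),\qquad\bar\mu_{l+1}=(I-C_2^{-1}\Gamma_X)\mu_l .
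$$

Suppose the vector thresholded at stage $l$ is within $\lambda_l$ of $\bar\mu_l$ in $\ell_\infty$. Then $|\mu_l|\le|\bar\mu_l|$ entrywise and $\|\mu_l-\bar\mu_l\|_\infty\le2\lambda_l$. If this holds up to stage $l$, then $\|\mu_l\|_2\le\bar\rho^{\,l-1}\|\bar\mu_1\|_2$.

Block $l+1$ is independent of $\mu_l$ and is longer than $3\log d$. By Lemma A.1(ii), except with probability $Cd^{-2}$, its error is at most
$$C\bar\rho^{\,l-1}(l+1)\sqrt{\log d/m}\le\lambda_{l+1}.$$
Stage 1 is handled in the same way. By induction, the supposition holds at all stages with probability tending to one.

Summing the norms of the $\mu_l$ gives the second claim. The first follows from $\sum_l\lambda_l\le C\lambda$, from $\bar\rho^{\,\bar l}=o(\lambda)$, and from the telescoping identity
$$\Gamma_X(\pi^*-\hat\pi)=\sum_{l\le\bar l}(\bar\mu_l-\mu_l)+\bar\mu_{\bar l+1}.\qquad∎$$

**Proof of Lemma A.4.** (i) The variational inequality for the projection gives
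$$0\le\varrho\|\Sigma Mo_j\|_\infty\le(Mo_j)'\Sigma Bo_j.$$
Since the cross term is nonnegative, both $Bo_j$ and $Mo_j$ have $\Sigma$-norm at most that of $\boldsymbol\Psi^\perp o_j$. The first three claims follow.

The inner product $\langle M_1,M_2\rangle_*$ is a combination of the $(M_1o_j)'\Sigma M_2o_j$ with nonnegative weights. This gives the fourth claim. The fifth holds because $|\bar B|_1\le\varrho$ implies $\|\bar Bo_j\|_1\le\varrho$ for every $j$.

(ii) If $\varrho_n$ is bounded along a subsequence, take $M=\boldsymbol\Psi^\perp$. Then $\alpha'H=v_x'\boldsymbol\Psi^\perp=0$. Otherwise $\varrho_n\to\infty$. Apply (i) with radius $\varrho_n/h^2$, and set to zero the rows of $\Sigma M$ in the support of $\alpha$. This changes $M$ by $o(1)$ in Frobenius norm. In both cases $\alpha'H=0$ implies $\langle\boldsymbol\Psi,M\rangle_*=\langle\boldsymbol\Psi^\perp,M\rangle_*$, and the claims follow. ∎

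**Proof of Lemma A.5.** Identify power series with their coefficient sequences. If the claim fails, there is a subsequence whose $r$th member admits no suitable weights bounded by $r$.

The operators $\mathcal G_n=d^{-1}\sum_i\Psi_{ii}\otimes\Psi_{ii}$ on $\ell_2$ have $(j,j')$ entries at most $C\varphi^{j+j'}$ in absolute value. A further subsequence therefore converges in Hilbert–Schmidt norm to a self-adjoint $\mathcal G$. By Assumption 4.2(ii), $\mathcal G$ is injective, so its range is dense.

Choose $\mathsf a\in\ell_2$ with $\|\mathcal G\mathsf a-z^j\|<\eta/2$. The weights $\kappa_i=\langle\mathsf a,\Psi_{ii}\rangle$ are uniformly bounded and eventually suitable, a contradiction. ∎

**Proof of Lemma A.6.** By duality, $\sum_i\langle\mu_{q,i},v\rangle^2\le\Lambda\|v\|_2^2$ for every $v$. Fix $(q',i')$. The variables $|\langle\mu_{q,i_q},\mu_{q',i'}\rangle|/\Lambda$, for $q\le K$, are independent and lie in $[0,1]$. Their means add to at most $Kd^{-1/2}\le d^{-\epsilon_1}$.

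By Chernoff's inequality, their sum exceeds $r=2/\epsilon_1$ with probability at most $(e\,d^{-\epsilon_1}/r)^r\le d^{-2}$. A union bound shows that the event

$$
\mathcal E=\Big\{\max_{q',i'}|\langle\mu,\mu_{q',i'}\rangle|\le r\Lambda\Big\}
$$

has probability tending to one. On $\mathcal E$ we also have $\|\mu\|_2^2\le Kr\Lambda$.

Let $\mathcal L$ be the density, relative to $\mathcal N(0,I)$, of the part of the mixture that comes from $\mathcal E$. Its mean under $\mathcal N(0,I)$ tends to one. Let $\tilde\mu$ be an independent copy of $\mu$. Using $\cosh t\le1+t^2e^{|t|}$, the second moment of $\mathcal L$ is at most

$$
\mathbb E\,\mathbf 1_{\mathcal E}e^{\langle\mu,\tilde\mu\rangle}
=\mathbb E\,\mathbf 1_{\mathcal E}\prod_q\frac1d\sum_i\cosh\langle\mu,\mu_{q,i}\rangle
\le\exp\Big(\frac{K^2r\Lambda^2e^{r\Lambda}}{d}\Big).
$$

Since $e^{r\Lambda}=d^{\epsilon_1}$ and $K^2\le d^{1-2\epsilon_1}$, this tends to one. Hence $\mathcal L\to1$ in $L^2$. The discarded part of the mixture has vanishing mass, which proves the lemma. ∎
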